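# Tracking the Min-Cut Capacity of Transportation Networks via Distributed Speed Limits

Claude

*Autonomous unpublished manuscript*

*Abstract*— In this paper, we study speed limit control of single-commodity transportation networks whose inflows and capacities change in ways not known in advance. Links have finite storage, their outflows collapse near jam, and routes are chosen by drivers who are only known to be congestion aware. Yazıcıoğlu, Roozbehani, and Dahleh showed that centrally computed speed limits sustain any constant feasible inflow in such a network if it starts uncongested. We show that recomputing their limits over time can end in a systemic failure, even when the inflow varies arbitrarily slowly and uses an arbitrarily small fraction of every cut. We then give a policy in which junctions share a clock, communicate only with their neighbors, and intermittently set speed limits to zero. It applies to any topology fed through on-ramps, provided that the flow functions are regular and the capacities stay bounded away from zero. From any start short of jam, no link other than a ramp ever fails. Once conditions have varied slowly for a fixed time, whatever happened earlier, the policy offers the ramps the maximum flow up to a prescribed tolerance. As a result, all sufficiently slow inflows and disturbances that satisfy the cut conditions with a margin are sustained from an uncongested start. With large enough finite ramps, the guarantee extends to bursty inflows and to sufficiently rare abrupt disruptions.

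## I. INTRODUCTION

A resilient infrastructure network must keep working under conditions that its operator did not foresee. In road traffic, demand moves from one origin to another, and incidents appear and clear. Meanwhile, drivers choose their own routes, and a local overload can grow into a network-wide failure. Dynamical flow networks have become a standard framework for studying such failures and their prevention (e.g., [2], [3], [4], [5]).

This paper concerns the model of Yazıcıoğlu, Roozbehani, and Dahleh [1], which combines two difficulties. The operator controls only the speed limits, and a link discharges less as it becomes more congested, until it fails at its jam density. The main theorem of [1] states that speed limits can nevertheless sustain any constant feasible inflow, provided that the drivers are congestion aware and the network starts uncongested. The limits are computed from the inflows and capacities of the entire network, which are assumed not to change. This leaves open whether speed limits can replace control of the routes when conditions keep changing and no one has a global view.

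Known throughput guarantees avoid these difficulties. Back-pressure methods handle unknown and time-varying traffic, but they choose the routes, and their queues lose no service rate as they grow (e.g., [6], [7]). Their counterparts for traffic signals use point queues and exogenous turning ratios (e.g., [8], [9]). In [4], maximal throughput under constant inflows is obtained with monotone policies that govern the link-to-link flows, and a full link discharges at capacity. The analysis of random disruptions in [10] also relies on monotone dynamics and controlled routing. To the best of our knowledge, no comparable guarantee exists under both congestion collapse and uncontrolled routing.

In this paper, we provide such a guarantee for networks that are fed through on-ramps, have regular flow functions (Assumptions 1 and 2), and retain a positive fraction of each capacity. The network may have cycles. The drivers may use any information and may be adversarial, as long as they are congestion aware. Our contributions are as follows.

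- We construct a distributed policy under which no link other than a ramp ever fails. After a fixed period of slow variation, regardless of the earlier history, it offers the ramps the current maximum flow up to a prescribed tolerance (Theorem 5.5).
- If the cut conditions hold with a margin, then the ramps do not fail either. This holds for ramps of any size under slow variation from an uncongested, suitably initialized state. For large enough finite ramps, it also holds under bursty inflows and sufficiently rare disruptions (Theorem 5.6).
- No positive fraction of the cut capacities can be guaranteed without ramps, without nearly stopping the ramps at times, or under abrupt changes with small ramps (Theorem 5.7). In particular, recomputing the limits of [1] does not suffice.

Several ingredients have precedents. Slow recovery of heavily congested areas is a known source of hysteresis [11]. Dissolving a jam by withholding its inflow is the idea behind [12], and on-off inflow regulation in networks is studied in [13], [14]. Our safety argument is a time-varying version of the invariant box in [1]. The exchange of slack between junctions resembles preflow methods [15]. Our Lyapunov function and flow floors are analogues of the relative entropy and the weight floors used to track the best expert [16].

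Section II fixes the notation, and Section III describes the model. Section IV explains the obstruction and defines the policy. Section V contains the results and their proofs, and Section VI closes with some remarks.

## II. PRELIMINARIES

### A. Notation

We write $a_+=\max(a,0)$, and $\mathbf 1[\cdot]$ denotes the indicator of a statement. Vector inequalities hold entrywise. Trajectories are absolutely continuous, and statements about their derivatives hold almost everywhere.

### B. Graph basics

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed multi-graph without self-loops. A link $e=(v,w)$ has tail $v$ and head $w$. The links entering and leaving a node $v$ form the sets $\mathcal E_v^-$ and $\mathcal E_v^+$, and the links leaving a set $\mathcal U\subseteq\mathcal V$ form $\mathcal E_{\mathcal U}^+$. Nodes without incoming links are *origins* ($\mathcal V_O$), nodes without outgoing links are *destinations* ($\mathcal V_D$), and the others are *junctions* ($\mathcal V_I$). We put $n=|\mathcal V\setminus\mathcal V_D|$ and $m=|\mathcal E|$.

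We use the max-flow min-cut theorem [17] in the following form. Suppose that each link $e$ has capacity $C_e$ and each $v\notin\mathcal V_D$ may send at most $a_v\ge0$ to the destinations. Then the total amount that a maximum flow leaves unsent is

$$\max_{\mathcal U\subseteq\mathcal V\setminus\mathcal V_D}\Big(\sum_{v\in\mathcal U}a_v-\sum_{e\in\mathcal E_{\mathcal U}^+}C_e\Big). \tag{1}$$

Moreover, augmenting paths turn any feasible flow into a maximum flow without reducing the amount sent by any node.

## III. SYSTEM MODEL

In this section, we recall the model of [1] and add time-varying inflows and disturbances.

**Definition** (*Flow Network*): A flow network is a graph $\mathcal G$ as above in which some destination can be reached from every node.

**Assumption 1** Each origin has exactly one outgoing link, which ends at a junction.

We call this link a *ramp* and use the same index $o$ for the ramp and its origin. All other links are *roads*.

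Each link has a density $\rho_e\in[0,\bar\rho_e]$ and a speed limit $u_e\in[0,\bar u_e]$. Its undisturbed flow under the largest speed limit is $F_e(\rho_e)\le\rho_e\bar u_e$.

**Assumption 2** Each $F_e$ vanishes at $0$ and at the jam density $\bar\rho_e$. It is strictly increasing up to a congestion threshold $\rho_e^c\in(0,\bar\rho_e)$ and strictly decreasing beyond it. There are constants $L,\ell>0$ such that each $F_e$ is $L$-Lipschitz and

$$F_e(\rho)\ge \ell\,(\bar\rho_e-\rho),\quad\forall\rho\in[\rho_e^c,\bar\rho_e]. \tag{2}$$

The last sentence of Assumption 2 is not required in [1]. It holds for all concave Lipschitz flow functions of this shape, including the triangular and quadratic ones. The nominal capacity of $e$ is $\bar f_e=F_e(\rho^c_e)$. We put $C=\max_e\bar f_e$ and $\rho_{\max}=\max_e\bar\rho_e$.

Each origin receives an inflow $\lambda_o(t)\in[0,C]$. Each road is subject to a disturbance $\kappa_e(t)\in[\underline\kappa,1]$, where $\underline\kappa>0$, and $\kappa_o=1$ on the ramps. These signals are piecewise continuous and right-continuous. The flow on a link is

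$$f_e=\min\big(\kappa_eF_e(\rho_e),\ \rho_eu_e\big). \tag{3}$$

The inflow $\mu_v$ of a node is $\lambda_v$ at an origin and $\sum_{j\in\mathcal E_v^-}f_j$ elsewhere. At each $v\notin\mathcal V_D$, the drivers split it into flows $y_e\ge0$, and

$$\dot\rho_e=y_e-f_e,\qquad \sum_{e\in\mathcal E_v^+}y_e=\mu_v. \tag{4}$$

A link that reaches $\bar\rho_e$ *fails*, and it neither receives nor sends flow afterwards. If all outgoing links of some $v\notin\mathcal V_D$ have failed, then the links entering $v$ stop discharging, and any external inflow at $v$ is lost.

In [1], $y_e$ is a function of $\mu_v$ and the local densities. Here it may be any measurable function of time. Our positive results hold along every trajectory that satisfies the awareness condition in Section IV.

**Definition** (*Transferring System*): The system is transferring if

$$\lim_{t\to\infty}\frac1t\int_0^t\Big(\sum_{o\in\mathcal V_O}\lambda_o(t')-\sum_{v\in\mathcal V_D}\mu_v(t')\Big)dt'=0.$$

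Since the storage is finite, a system in which no link fails is transferring.

## IV. MOTIVATION

Speed limits influence the routes only through the congestion that they create. The largest inflow that a link can currently sustain is $\kappa_e\phi_e(\rho_e)$, where

$$\phi_e(\rho_e)=F_e\big(\max(\rho_e,\rho_e^c)\big). \tag{5}$$

We use the awareness condition of [1] at the profile $\rho^c$, applied to the current flow functions.

**Definition** (*Congestion Awareness*): The routing is congestion aware if, at all times and for every $e=(v,w)$,

$$\rho_e\ge\rho_e^c\ \text{ and }\ \mu_v\le\sum_{j\in\mathcal E_v^+}\kappa_j\phi_j(\rho_j)\quad\Rightarrow\quad y_e\le\kappa_e\phi_e(\rho_e). \tag{6}$$

Thus, drivers do not overload a congested link when the links in front of them have enough room in total.

To allow for bursts, we measure demand over a window of length $H\ge0$, as in adversarial queueing theory [18]. The *request* of ramp $o$ is $d_o=\lambda_o$ if $H=0$, and otherwise

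$$d_o(t)=\frac1H\int_{(t-H)_+}^t\lambda_o(t')\,dt'. \tag{7}$$

Fix a tolerance $\delta\in(0,\underline\kappa\min_e\bar f_e]$, and define the *overload*

$$\omega(t)=\max_{\emptyset\ne\mathcal U\subseteq\mathcal V\setminus\mathcal V_D}\Big(\delta+\sum_{o\in\mathcal U\cap\mathcal V_O}d_o(t)-\sum_{e\in\mathcal E_{\mathcal U}^+}\kappa_e(t)\bar f_e\Big)_+. \tag{8}$$

Accordingly, $\omega(t)=0$ means that all cut conditions hold with margin $\delta$. If a cut is instead exceeded by a fixed amount for long enough, then some link fails under any routing and any speed limits.

As in [1], we describe speed limits through flow *caps*. For any $c_e\ge0$, the limit $u_e=\min(\bar u_e,c_e/\rho_e)$, with $u_e=\bar u_e$ on an empty link, yields

$$f_e=\min\big(\kappa_eF_e(\rho_e),\ c_e\big). \tag{9}$$

The design in [1] uses constant caps such that the outgoing caps of each node cover its incoming caps or its external inflow.

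### A. Motivating Example

Consider $k$ origins, where origin $j$ has a ramp of capacity $2$ to a junction $v_j$. From $v_j$, a main road $a_j$ of capacity $1$ leads to a common hub, and a bypass $a_j'$ of capacity $\beta$ leads to the destination. One road of capacity $1$ joins the hub to the destination. All links have $F_e(\rho)=\min(\rho,2\bar f_e-\rho)$ and $\kappa_e=1$. The drivers take the main road as far as it can sustain them. While $a_j$ is operational,

$$y_{a_j'}=\min\big(\phi_{a_j'},\,(\mu_{v_j}-\phi_{a_j})_+\big),\qquad y_{a_j}=\mu_{v_j}-y_{a_j'}. \tag{10}$$

This routing is local and congestion aware.

Let $k=2$, $\beta=0.5$, and $\lambda=(0.8,0.8)$. To protect the hub, the operator must congest the main roads until drivers divert. Hence one of them, say $a_1$, reaches $\phi_{a_1}<0.6$. Now let the inflow drift to $(1.3,0.3)$, which keeps it strictly feasible. As long as $\mu_{v_1}\ge0.6$, the drivers refill $a_1$ at least as fast as it discharges, so lifting its speed limit achieves nothing. The two roads leaving $v_1$ then carry less than $1.1$, and the ramp of origin $1$ eventually fails.

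The capacity that was spent to divert the drivers has become unavailable. To recover it, the operator has to interrupt the flow into $v_1$, even though the demand at $v_1$ is rising.

### B. Capacity Reallocation via Speed Limits

The example suggests a rule: a junction that is short of outgoing capacity stops its incoming links. Its outgoing roads then drain and regain capacity, while its incoming roads may fill and divert drivers upstream. We now build a policy around this rule. The constants are chosen in step 6.

*1) State.* Each road has a *ceiling* $r_e\in[\rho^c_e,\bar\rho_e)$, which will be an upper bound on its density. Put $X_e=F_e(r_e)$ and $x_e=\kappa_eX_e$. Each junction $v$ has a slack $s_v$, a ramp demand $R_v$, and a target $b_v$:

$$s_v=\sum_{e\in\mathcal E_v^+}x_e-\sum_{\text{roads }e\in\mathcal E_v^-}x_e,\qquad R_v=\sum_{\text{ramps }o\in\mathcal E_v^-}(d_o+\theta),\qquad b_v=R_v+2\theta. \tag{11}$$

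*2) Road classes.* The *depth* of a node is its distance to $\mathcal V_D$. Let $h$ be the largest depth of a junction. Each junction of depth $j$ selects one road to a node of depth $j-1$, and this road gets class $j$. Next, label the junctions with $1,\dots,\chi$ so that adjacent junctions have different labels. Each remaining road gets class $h$ plus the label of its tail. Let $i(e)\in\{1,\dots,K\}$ be the class of $e$, where $K=h+\chi$. By construction:

- (C1) A junction of depth $j$ has an outgoing road of class $j$, and all roads entering it have class greater than $j$.
- (C2) No road of class $i$ ends at the tail of a road of class $i$.

*3) Signals.* Time is divided into cycles of length $\tau$. Each cycle consists of a *pulse* of length $\varepsilon\tau$ followed by a *service interval*. The cycles are grouped into *epochs* of length $T$, and each epoch consists of stages $0,1,\dots,K$ of lengths $T_0,\dots,T_K$.

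Destinations are always *green*. In each pulse and each service interval, a junction is green until its stop condition first holds, which may be immediately. It is then *red* for the rest of that pulse or interval. The stop condition is

- $s_v\le\theta$, in all service intervals;
- $s_v\le b_v$, in the pulses of stage $0$;
- always true, in the pulses of stages $1,\dots,K$.

In particular, $s_v>\theta$ at every green junction.

*4) Caps.* For a road $e=(v,w)$,

$$c_e=\begin{cases}x_e,&\text{if $w$ is green,}\\ \kappa_e\min(X_e,g_{i(e)}),&\text{if $w$ is red, in a pulse of stage $i(e)$}\\&\text{or a service interval of stages $1,\dots,K$,}\\ 0,&\text{otherwise.}\end{cases} \tag{12}$$

For a ramp $o$ that ends at $v$,

$$c_o=\begin{cases}(d_o+\theta)\min\big(1,(s_v-\theta)/R_v\big),&\text{if $v$ is green,}\\0,&\text{otherwise.}\end{cases} \tag{13}$$

*5) Ceilings.* Let $\nu_v=\sum_{j\in\mathcal E_v^-}c_j$. For a road $e=(v,w)$,

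$$\dot r_e=\begin{cases}x_e-c_e,&\text{if $v$ is green,}\\ \min(x_e,\nu_v)-c_e,&\text{if $v$ is red,}\end{cases} \tag{14}$$

except that a negative value is replaced by $0$ when $r_e=\rho_e^c$.

*6) Constants.* Suppose that no road is initially jammed, and let $\xi>0$ be a lower bound on $\phi_e(\rho_e(0))$ over all roads. For some $q\in(0,1)$, put

$$\theta=\frac{\delta}{4n},\quad \varepsilon=\frac{\theta}{4C},\quad g_i=\min(\theta,\xi)\,q^i,\quad P=\frac1\ell\ln\frac{2L\rho_{\max}}{g_K}. \tag{15}$$

Take any positive $\tau\le\theta/(8mLC)$. Let $T_0,\dots,T_K$ be the smallest multiples of $\tau$ such that

$$\varepsilon\theta T_0>2m(CP+\rho_{\max}),\qquad \varepsilon\underline\kappa T_i\ge P+T_0+\mathbf 1[i>h]\,\varepsilon\sum_{j=1}^{i-1}T_j\quad(i\ge1). \tag{16}$$

Then $T=\sum_iT_i$ is bounded by an affine function of $\ln(1/q)$. Hence we can fix $q$ so that

$$q\le\frac{\underline\kappa}{4m},\qquad 16\,m^2LTq\le1. \tag{17}$$

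The initial ceilings must satisfy $r_e(0)\ge\rho_e(0)$ and $X_e(0)\ge g_1$. The local choice $r_e(0)=\max(\rho_e(0),\rho_e^c)$ always does.

The policy is well defined. For fixed signals, (14) is a projected differential equation that is Lipschitz in $r$, and each cycle contains finitely many switches. Also, $\dot r_e\le L(\bar\rho_e-r_e)$, so $r_e<\bar\rho_e$ at all times.

The classes and constants are computed offline. Online, a junction needs the clock, the requests of its own ramps, the disturbances on its incident roads, and the signals and values $\nu$ of its neighbors. After initialization, densities are used only to implement (9) on each link.

It is useful to measure a ceiling by its nominal draining time,

$$p_e=\int_{\rho_e^c}^{r_e}\frac{d\rho}{F_e(\rho)},\qquad\text{so that}\qquad\dot p_e=\frac{\dot r_e}{X_e}\le1. \tag{18}$$

In stage $0$, red junctions have $\nu_v=0$. Apart from the projection at $\rho_e^c$, (14) then becomes

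$$\dot p_e=\kappa_e\big(\mathbf 1[w\text{ is red}]-\mathbf 1[v\text{ is red}]\big). \tag{19}$$

This shows why the other stages are present. Without disturbances, the sum of $p_e$ around a directed cycle can never decrease under (19), and the projection can increase it. Stages $1,\dots,K$ remove this accumulation by small flows whose sizes are well separated.

## V. MAIN RESULTS

Our main results (Theorems 5.5 and 5.6) show that this policy keeps all roads operational and follows the min-cut capacity. Until Section V-A, Assumptions 1 and 2 hold, the routing is congestion aware, and the policy of Section IV-B is applied. The first two lemmas place no further condition on the inflows or disturbances.

**Lemma 5.1** *At the start of every epoch, each road satisfies $X_e\ge\frac34g_{i(e)}$ and $p_e\le P$. Furthermore, each junction $v$ of depth $j$ satisfies*

$$\sum_{e\in\mathcal E_v^+}X_e(t)\ge g_j/2,\quad\forall t\ge0. \tag{20}$$

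*Proof:* If $X_e\ge g_K/2$, then $\bar\rho_e-r_e\ge g_K/(2L)$, and (2) gives $p_e\le P$. Hence it suffices to prove the bound on $X_e$, which holds at $t=0$. Suppose that it holds at the start of an epoch, and let $e=(v,w)$ have class $i$. Let $\hat p_e$ be the value of $p_e$ at which $X_e=g_i$, and put $\pi_e=(p_e-\hat p_e)_+$. By (18), $\pi_e\le P+T_0$ at the end of stage $0$. The rest of the epoch consists of four kinds of periods.

- *Service intervals.* If $X_e\le g_i$, then $c_e=x_e$ by (12), so $\dot r_e\le0$. Hence $\pi_e$ does not increase.
- *Pulses of a stage $i'<i$.* Here $\dot\pi_e\le1$. If $i\le h$, then $v$ has depth $i$, so $\nu_v=0$ by (C1) and $\pi_e$ does not increase at all.
- *Pulses of stage $i$.* Here $\nu_v=0$ by (C2). Hence $\dot\pi_e=-\kappa_e\le-\underline\kappa$ whenever $\pi_e>0$.
- *Pulses of a stage $i'>i$.* Here $\dot r_e\le\nu_v\le mg_{i+1}$.

The pulses of a stage $i'$ have total length $\varepsilon T_{i'}$. Thus, the first three cases and (16) give $\pi_e=0$, that is, $X_e\ge g_i$, at the end of stage $i$. By the first and last cases and (17), $\min(X_e,g_i)$ then decreases by at most $Lmg_{i+1}T\le g_i/16$ until the epoch ends. This completes the induction.

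Now let $v$ have depth $j$, and let $M_v$ be the sum in (20). By (C1), $M_v\ge\frac34g_j$ at the start of each epoch, and

$$v\text{ is red}\quad\Rightarrow\quad\nu_v\le mg_{j+1}. \tag{21}$$

Whenever $M_v\le\theta$, we have $s_v\le\theta$, so $v$ is red and $\dot M_v\ge-m^2Lg_{j+1}$. Within an epoch, $\min(M_v,\theta)$ therefore decreases by at most $m^2Lg_{j+1}T\le g_j/16$. Since $\theta\ge g_j$, (20) follows. ∎

**Lemma 5.2** *Every road satisfies $\rho_e(t)\le r_e(t)$ for all $t\ge0$.*

*Proof:* Let $\zeta=\underline\kappa g_K/4$. We first show that, at every junction and at all times,

$$\mu_v\le\nu_v\le\sum_{e\in\mathcal E_v^+}x_e-\zeta. \tag{22}$$

If $v$ is green, then its ramp caps sum to at most $s_v-\theta$, and (22) follows from (11) and $\zeta\le\theta$. If $v$ is red and has depth $j$, then $\nu_v\le\underline\kappa g_j/4$ by (17) and (21), whereas $\sum_{e\in\mathcal E_v^+}x_e\ge\underline\kappa g_j/2$ by (20).

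For the sake of contradiction, suppose that the claim holds on a maximal interval $[0,t_1]$ with $t_1<\infty$. By continuity, for a short time after $t_1$, all roads satisfy $\rho_e<\bar\rho_e$ and $\rho_e\le r_e+\zeta/(mL)$. Since $\phi_e$ is nonincreasing and $L$-Lipschitz, (22) gives $\mu_v\le\sum_{e\in\mathcal E_v^+}\kappa_e\phi_e(\rho_e)$ at every junction during that time.

Consider a road $e=(v,w)$ with $\rho_e>r_e$ during that time. It is congested, so (6) gives $y_e\le\kappa_eF_e(\rho_e)\le x_e$. We also have $y_e\le\mu_v\le\nu_v$. Since $c_e\le x_e$, (9) gives $f_e\ge c_e-L(\rho_e-r_e)$. Comparing with (14), we obtain

$$\dot\rho_e-\dot r_e\le L(\rho_e-r_e).$$

By Grönwall's inequality, $(\rho_e-r_e)_+$ remains zero beyond $t_1$ on every road, which contradicts the choice of $t_1$. ∎

We now turn to the throughput. Let $\gamma=\theta/(16mT)$. We say that the data are *slow* on an interval if every $d_o$ and every $\kappa_e\bar f_e$ is $\gamma$-Lipschitz on it. The progress of the policy is measured by the total deficit

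$$D=\sum_{v\in\mathcal V_I}(b_v-s_v)_+. \tag{23}$$

**Lemma 5.3** *Let an epoch start at $t_0$, and let the data be slow on $[t_0,t_1]$, where $t_1\le t_0+2T$. Then, on this interval:*

*(i) A red junction satisfies $s_v\le5\theta/4$ in service intervals, and $s_v\le b_v+\theta/4$ in the pulses of stage $0$.*

*(ii) $D(t)\le D(t')+\theta/4$ whenever $t'\le t$.*

*Proof:* Since $|\dot r_e|\le C$, both $s_v$ and $s_v-b_v$ change by at most $m(LC+\gamma)\tau\le\theta/4$ within a cycle. A red junction has met its stop condition in the current pulse or service interval, which proves (i).

Let $\mathcal S$ be the set of junctions with $s_v<b_v$, so that $\dot D=\sum_{v\in\mathcal S}(\dot b_v-\dot s_v)$. The terms involving $\dot d_o$ and $\dot\kappa_e$ contribute at most $m\gamma$. The remaining contribution of a road $e=(v,w)$ is

$$\kappa_e\dot X_e\big(\mathbf 1[w\in\mathcal S]-\mathbf 1[v\in\mathcal S]\big). \tag{24}$$

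If both ends are green, then $\dot r_e=0$ and (24) vanishes. If both ends are red, then $|\dot r_e|\le mg_1$, so (24) is at most $Lmg_1$.

Suppose that exactly one end is red. By (12) and (14), $\dot X_e\le0$ if it is the head, and $\dot X_e\ge0$ if it is the tail. Hence (24) can be positive only if the green end is in $\mathcal S$ and the red end is not. This never happens. During a pulse, no green node is in $\mathcal S$. During a service interval, every red junction is in $\mathcal S$, by (i) and $b_v\ge2\theta$.

Consequently, $\dot D\le m\gamma+m^2Lg_1\le\theta/(8T)$, which proves (ii). ∎

**Lemma 5.4** *Let an epoch start at $t_0$, and let the data be slow on $[t_0,t_0+T_0]$. Then $D(t')\le\omega(t_0)+\theta/2$ for some $t'\in[t_0,t_0+T_0]$.*

*Proof:* We first construct a reference flow. Consider the roads with capacities $\kappa_e(t_0)\bar f_e$, and let each junction send at most $b_v(t_0)+2\theta$. Every junction can send $3\theta$ simultaneously, since $3\theta n\le\delta\le\underline\kappa\min_e\bar f_e$. Augment this flow to a maximum flow $z$. Then each junction sends at least $3\theta$ and leaves some amount $\eta_v\ge0$ unsent.

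Given a set of junctions in (1), add to it the origins whose ramps end in the set. This does not change the outgoing links. Since $b_v+2\theta=R_v+4\theta$ and $4\theta n=\delta$, we obtain $\sum_v\eta_v\le\omega(t_0)$.

Put $Z_e=z_e/\kappa_e(t_0)\in[0,\bar f_e]$. Let $s_v^*(t)$ be the slack in (11) with each $x_e$ replaced by $\kappa_e(t)Z_e$. During the stage, both $s_v^*$ and $s_v^*-b_v$ change by at most $m\gamma T\le\theta$. Hence, throughout the stage,

$$s_v^*\ge2\theta,\qquad s_v^*\ge b_v+\theta-\eta_v. \tag{25}$$

Consider the function

$$W=\sum_{\text{roads }e}(Z_ep_e-r_e).$$

The term of $e$ has derivative $(Z_e-X_e)\dot p_e$. When the projection in (14) is active, $X_e=\bar f_e\ge Z_e$, so the projection replaces a nonnegative term by zero. Therefore, (19) gives

$$\dot W\le\sum_{e=(v,w)}(\kappa_eZ_e-x_e)\big(\mathbf 1[w\text{ is red}]-\mathbf 1[v\text{ is red}]\big)=\sum_{v\text{ red}}(s_v-s_v^*). \tag{26}$$

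In a service interval, Lemma 5.3(i) and (25) give $\dot W\le0$. In a pulse, they give $s_v-s_v^*\le\eta_v-(b_v-s_v)_+$ at each red junction. Green junctions have no deficit during a pulse, so $\dot W\le\omega(t_0)-D$.

If $D>\omega(t_0)+\theta/2$ throughout the stage, then $W$ decreases by at least $\varepsilon T_0\theta/2$, which exceeds $m(CP+\rho_{\max})$ by (16). This is impossible, since $W(t_0)\le mCP$ by Lemma 5.1 and $W\ge-m\rho_{\max}$. ∎

**Theorem 5.5** *Consider any flow network that satisfies Assumptions 1 and 2 and has no initially jammed road. Under the policy of Section IV-B, the following hold for all inflows $\lambda_o(t)\in[0,C]$, all disturbances $\kappa_e(t)\in[\underline\kappa,1]$, and all congestion aware routing.*

*(i) No road ever fails.*

*(ii) If $t\ge2T$ lies in a service interval and the data are slow on $[t-2T,t]$, then*

$$\sum_{o\in\mathcal V_O}\big(d_o(t)+\theta-c_o(t)\big)\le\max_{t'\in[t-2T,\,t]}\omega(t'). \tag{27}$$

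*In particular, if $\omega=0$ on this interval, then $c_o(t)=d_o(t)+\theta$ on every ramp.*

*Proof:* Part (i) follows from Lemma 5.2 and $r_e<\bar\rho_e$.

For (ii), let $t_0\in(t-2T,t-T]$ be the start of an epoch. Lemmas 5.4 and 5.3(ii) give $D(t)\le\omega(t_0)+3\theta/4$.

Every term on the left of (27) is nonnegative. By (13), the ramps of a green junction contribute $(b_v-s_v-\theta)_+$. The ramps of a red junction contribute $R_v$, which is at most $b_v-s_v-3\theta/4$ by Lemma 5.3(i). Hence

$$\sum_o(d_o+\theta-c_o)\le\sum_v\big(b_v-s_v-\tfrac34\theta\big)_+\le\big(D-\tfrac34\theta\big)_+, \tag{28}$$

and the right side is at most $\omega(t_0)$. ∎

Over the window in (27), $\omega$ changes by at most $2m\gamma T\le\delta$. Hence, by (1) and (8), the offered rate $\sum_o\min(c_o,d_o)$ falls short of the maximum flow for the current requests and capacities by at most $2\delta$. The pulses occupy a fraction $\varepsilon$ of the time, so they cost at most a further $\varepsilon nC=\delta/16$ on average. Nothing is assumed about the variation or feasibility of the data before $t-2T$.

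For a fixed network, $\underline\kappa$, and $\xi$, one can take $q$ of order $\delta^4$ in (17). The recovery time is then $2T=O(\delta^{-3}\ln(1/\delta))$. If $\chi$, $\underline\kappa$, and the constants $C,L,\ell,\rho_{\max}$ are fixed, then $T$ can be taken polynomial in $m$, $1/\delta$, and $\ln(1/\xi)$. Planar networks and networks of bounded degree admit a bounded $\chi$.

It remains to protect the ramps, which are ordinary links and can also collapse. Define the *storage* of ramp $o$ as

$$B_o=\max\{\rho\mid F_o(\rho)\ge\bar f_o-\delta/2\}-\rho_o^c>0.$$

**Theorem 5.6** *In the setting of Theorem 5.5, no link ever fails, and hence the system is transferring, in each of the following cases.*

*(a) (Gradual change, ramps of any size.) Let $H=0$, $\rho(0)\le\rho^c$, and $\theta\tau\le\min_oB_o$. The data are slow and $\omega=0$ on $[0,\infty)$. The initial ceilings are given by $X_e(0)=\max(Z_e,g_1)$, where $Z$ is constructed as in Lemma 5.4 for $t_0=0$.*

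*(b) (Bursts and disruptions.) Let $H\ge C/\gamma$ and $\Delta\ge0$. The ramps are initially uncongested, and*

$$B_o\ge\theta\tau+C(H+2\Delta+8T),\quad\forall o\in\mathcal V_O. \tag{29}$$

*There are disruption intervals of length at most $\Delta$, whose starting times are at least $4C(\Delta+2T)/\theta$ apart. On every interval disjoint from them, $\omega=0$ and each $\kappa_e\bar f_e$ is $\gamma$-Lipschitz.*

*Proof:* By Theorem 5.5(i), it suffices to show that $\rho_o<\rho_o^c+B_o$ on every ramp. Call a time *good* if $\omega=0$ and $c_o=d_o+\theta$ on all ramps, and *bad* otherwise.

For the sake of contradiction, suppose that $\rho_o$ first reaches $\rho^c_o+B_o$ at time $t_2$. Let $t_1<t_2$ be the last earlier time with $\rho_o=\rho_o^c$, and put $S=t_2-t_1$. On $[t_1,t_2]$, we have $F_o(\rho_o)\ge\bar f_o-\delta/2$.

At a good time, the set $\mathcal U=\{o\}$ in (8) gives $d_o\le\bar f_o-\delta$, so $f_o=d_o+\theta$. At a bad time, $d_o-f_o\le C\le2C-\theta$. Furthermore, $0\le\int_0^t(\lambda_o-d_o)\le CH$ for all $t$ by (7). Let $S_b$ be the measure of the bad times in $[t_1,t_2]$. Then

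$$B_o=\int_{t_1}^{t_2}(\lambda_o-f_o)\,dt\le CH-\theta S+2CS_b. \tag{30}$$

In case (a), $\omega(0)=0$ gives $s_v(0)\ge b_v(0)+2\theta-mg_1\ge b_v(0)$, so $D(0)=0$. By Lemma 5.3 and (28), all service times in $[0,2T]$ are good. By Theorem 5.5(ii), so are all later service times. Hence $S_b\le\varepsilon(S+\tau)$, and (30) gives $B_o\le\theta\tau/2$, a contradiction.

In case (b), each $d_o$ is Lipschitz with constant $C/H\le\gamma$. By Theorem 5.5(ii), every bad time lies in a pulse, in $[0,2T]$, or within $\Delta+2T$ after the start of a disruption. The spacing of the disruptions gives

$$S_b\le\varepsilon(S+\tau)+2T+\frac{\theta S}{4C}+(\Delta+2T).$$

Then (30) yields $B_o\le\theta\tau/2+C(H+2\Delta+8T)$, which contradicts (29). ∎

Case (a) needs one global computation, at time zero. Case (b) needs no such computation, and it allows any congestion on the roads short of jam. It also allows the inflows to jump at any time, since the cut conditions are imposed only on their window averages. During a disruption, the capacities may vary arbitrarily within their range and the cut conditions may be violated.

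For a constant inflow, case (a) covers every slow disturbance with $\kappa_e\ge\underline\kappa$ whose total capacity loss at each instant is at most the min-cut residual capacity minus $\delta$. The disturbance may move around the network forever, and no bound on its cumulative size is needed.

### A. Necessity of Ramps, Interruptions, and Storage

We finally show that the main features of Theorem 5.6 cannot be dropped. Here a policy is any deterministic causal rule for the speed limits. It may be centralized, observe all densities, and know the routing.

**Theorem 5.7** *For every $\alpha\in(0,1/2]$, there exist $k$ and $\beta$ such that the following hold for the network of Section IV-A, with $\rho(0)=0$ and the routing (10). Each inflow below is nondecreasing and never exceeds a fraction $\alpha$ of the capacity of any cut.*

*(a) For every policy, every $\gamma'>0$, and every $t_1\ge0$, there is a $\gamma'$-Lipschitz inflow under which either the system is non-transferring, or $f_o(t)<\alpha\lambda_o(0)$ for some ramp $o$ and some $t\ge t_1$.*

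*(b) If the ramps are removed, so that the nodes $v_j$ are the origins, then for every policy and every $\gamma'>0$, some $\gamma'$-Lipschitz inflow makes the system non-transferring.*

*(c) With the ramps in place, for every policy, some piecewise constant inflow with at most one jump makes the system non-transferring.*

*Proof:* Let $N=9/\alpha$, $\beta=e^{-N}/2$, and $k>2/(\alpha^2\beta)$. All inflows start at the base value $\alpha\beta$, and at most one of them is later raised to $\alpha$. The inflow $\lambda/\alpha$ is then always feasible, since one origin can use the hub while the others use their bypasses. Note that (10) implies $y_{a_j}\ge\min(\mu_{v_j},\phi_{a_j})$.

For (a), we may assume that $\mu_{v_j}(t)\ge\alpha^2\beta$ for all $j$ and $t\ge t_1$ under each inflow considered, since otherwise the claim holds. First apply the base inflow. If $\phi_{a_j}\ge\alpha^2\beta$ for all $j$ and $t\ge t_1$, then the main roads receive more than $2$ per unit time, while the hub releases at most $1$. This is impossible with finite storage. Hence $\phi_{a_i}<\alpha^2\beta$ for some $i$ at some time $t_0\ge t_1$.

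Starting at $t_0$, raise $\lambda_i$ to $\alpha$ with slope $\gamma'$. By causality, the trajectory up to $t_0$ is unchanged. Whenever $\phi_{a_i}\le\alpha^2\beta$, we have $y_{a_i}\ge\phi_{a_i}\ge f_{a_i}$, so this bound on $\phi_{a_i}$ persists. The roads leaving $v_i$ then carry at most $\alpha^2\beta+\beta<\alpha$ forever, and the system is non-transferring.

Part (b) follows by the same argument, because $\mu_{v_j}=\lambda_j\ge\alpha^2\beta$ holds automatically.

For (c), again apply the base inflow. If $\phi_{a_j}\ge\beta$ for all $j$ at all times, then (10) gives $y_{a_j'}\le y_{a_j}$. The throughput is then at most $2<k\alpha\beta$, and the system is already non-transferring. Otherwise, $\phi_{a_i}<\beta$ for some $i$ at some time $t_0$, and we let $\lambda_i$ jump to $\alpha$ at $t_0$.

The free space $2-\rho_{a_i}$ grows at a rate of at most $f_{a_i}\le2-\rho_{a_i}$, so $f_{a_i}(t)\le\beta e^{t-t_0}$. During $[t_0,t_0+N]$, the roads leaving $v_i$ therefore discharge at most $\beta e^N+\beta N\le1$, while an amount $9$ arrives at origin $i$. These two roads and the ramp hold at most $6+2\beta<8$. Hence the ramp fails, and the system is non-transferring. ∎

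Part (a) applies to the policy that recomputes the caps of [1] at every instant and implements them by (9). Such caps satisfy $c_o\ge\lambda_o$. Unless both roads after a ramp have failed, which already makes the system non-transferring, the ramp obeys $f_o=\rho_o$ and $\dot\rho_o=\lambda_o-\rho_o$. Thus $f_o(t)\ge\lambda_o(0)/2$ for $t\ge1$, and only the first alternative in (a) remains.

## VI. CONCLUSIONS

In this paper, we asked whether speed limits can replace control of the routes when inflows and capacities change over time. We showed that recomputing static capacity allocations guarantees no positive fraction of the cut capacities, because congestion that diverts drivers can become permanent. Intermittent stops remove this obstruction. For ramp-fed networks with regular flow functions, capacities bounded away from zero, and congestion aware drivers, a distributed policy keeps all roads operational. It also approaches the maximum flow after a period of slow variation whose length does not depend on the history.

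The results are limited to a single commodity. The policy relies on a common clock, immediate observation of local disturbances, and speed limits that can drop to zero for short periods. Its constants are conservative, and it may hold lightly used roads close to jam, so it gives no useful guarantee on individual delays. Finding the optimal recovery time and combining these guarantees with a bound on delay remain open.
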